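\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[The loss in the $G$-value property]{Vector-valued transportation problems and the loss in the $G$-value property}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how far the $G$-value property of Kantorovich norms extends to additive subgroups $G$ of finite-dimensional real normed spaces. Let $\kappa(G)$ be the worst factor, over all metric spaces, by which the optimal sum-cost of a transportation problem with data in $G$ grows when the plan must also take values in $G$. We prove that $\kappa(G)$ is of order $\sqrt n$, with absolute constants, for \emph{every} Euclidean lattice of rank $n$. The supremum of $\kappa(G)$ over all subgroups of $n$-dimensional normed spaces lies between $n$ and $Cn$. The upper bounds rest on a construction of cheap plans whose total length is within a constant factor of a minimal spanning tree.
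\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A basic feature of the Kantorovich norm is the \emph{integer value property}: a transportation problem with integer supplies and demands has an optimal plan with integer entries. Megrelishvili and Shlossberg \cite[Section 5]{MS} note that $\Z$ can be replaced by any additive subgroup $G$ of $\R$, and call this the \emph{$G$-value property}. They prove it for the max-cost on ultra-metric spaces and every subgroup of every non-archimedean valued field. Their Appendix shows that two other results of their paper, computation on the support and attainment of the infimum, can fail for complex coefficients. The $G$-value property is not examined there.

In this paper we determine, up to absolute constants, how much of this property remains when $G$ is a subgroup of a finite-dimensional Euclidean space. We work with the sum-cost on arbitrary metric spaces. In Section \ref{s:prelim} we define the \emph{loss} $\kappa(G)$, the worst ratio between the optimal cost with coefficients in $G$ and the unrestricted optimal cost. The $G$-value property means that $\kappa(G)=1$. Our main result (Theorem \ref{t:main}) is that
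$$C^{-1}\sqrt{\rho}\leq \kappa(G)\leq C\sqrt{\rho},$$
where $C$ is an absolute constant and $\rho\geq 1$ is the rank of the group of connected components of the closure of $G$. If $\rho=0$ then there is no loss. In particular, the shape of a lattice affects its loss only by a bounded factor.

In Section \ref{s:lower} we prove the lower bounds. An explicit example gives lattices in $\ell_p^n$ with loss at least $n^{1-1/p}-\varepsilon$ (Theorem \ref{t:diamond}). It also shows that the subgroup $\Z+i\Q$ of $\mathbb C$ has loss exactly $\sqrt2$. A second construction applies to every Euclidean lattice (Theorem \ref{t:every}). The first example turns out to be extremal up to a constant factor, both in $\ell_p^n$ for $p\geq2$ and, with $p=\infty$, among all $n$-dimensional normed spaces (Corollary \ref{c:norms}).

Most of the work goes into showing that these lower bounds cannot be improved. In Section \ref{s:short} we prove that every problem with coefficients in $\ell_2^n$ has a plan which costs $O(\sqrt n)$ times the optimum and uses routes of total length $O(L)$, where $L$ is the length of a minimal spanning tree of the support (Theorem \ref{t:short}). In Section \ref{s:split} we split a problem into parts with short spanning trees. In Section \ref{s:main} we round the resulting plans to the lattice. The rounding errors are confined to short graphs, and so they are cheap.

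Transportation with coefficients in a normed lattice arises in the Steiner problem and in multi-material transport \cite{MM,MMT}. That a loss can occur is known from Marchese and Massaccesi \cite[Example 4.5]{MM}. The closest quantitative result we know is due to Canevari and Le \cite[Theorem C]{CL}. They compare real and integral fillings of codimension one in Euclidean space, for the standard lattice $\Z^n$ with the $\ell_p$-norm. Petrache and Z\"ust \cite{PZ} study the related question of which coefficient groups give nonbranched optimal plans.

For a general lattice one can apply the integer value property to each coordinate in a basis. With Seysen's reduced bases \cite{Sey} this gives $\kappa(G)\leq n^{O(\log n)}$. For some Euclidean lattices no basis brings this estimate below the order $n^{3/2}$ (Remark \ref{r:basis}), so a different method is needed. Ours adapts ideas from light spanners \cite{CW,LS}, from the Steiner forest problem \cite{AKR,GW} and from lattice reduction \cite{ART,Bab}. We indicate below where each of them enters.

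\section{Kantorovich norms with coefficients in a subgroup}\label{s:prelim}

\subsection{Preliminaries}
Let $(X,d)$ be a metric space, $(V,|\cdot|)$ a finite-dimensional real normed space and $G$ an additive subgroup of $V$. Write $L^0_G(X)$ for the group of finite sums $u=\sum_x u(x)x$ with $u(x)\in G$ and $\sum_x u(x)=0$. For such $u$ put
$$\|u\|_G:=\inf\bigg\{\sum_{i=1}^l|g_i|\,d(x_i,y_i):\ u=\sum_{i=1}^l g_i(x_i-y_i),\ g_i\in G,\ x_i,y_i\in X\bigg\}.$$
The \emph{Kantorovich norm} is $\|u\|:=\|u\|_V$.

\begin{defi}
The \emph{loss} $\kappa(G)$ is the least $\kappa\in[1,\infty]$ such that $\|u\|_G\leq\kappa\|u\|$ for every metric space $X$ and every non-zero $u\in L^0_G(X)$.
\end{defi}

A decomposition of $u$ involves finitely many points. So it is enough to consider finite $X$, and we do so from now on. The letter $C$ denotes absolute constants which may change from line to line. Numbered constants are fixed.

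\begin{notation}
An \emph{edge} is a two-element subset $e=xy$ of $X$, of length $d(e):=d(x,y)$. A \emph{graph} on $X$ is a set $E$ of edges. Its total length is $\ell(E)$ and its path metric is $d_E\geq d$. For $S\subseteq X$ let $\delta S$ be the set of edges with exactly one end in $S$, and let $u(S):=\sum_{x\in S}u(x)$.

A \emph{plan} is an antisymmetric map $c:X\times X\to V$. It is a \emph{$G$-plan} if its values lie in $G$. It is a plan \emph{for $u$} if its boundary $\partial c(x):=\sum_y c(x,y)$ equals $u(x)$ for all $x$. We orient each edge $e=xy$ arbitrarily and write $c_e:=c(x,y)$. The \emph{cost}, the \emph{graph} and the \emph{length} of $c$ are
$$M(c):=\sum_e|c_e|\,d(e),\qquad E(c):=\{e: c_e\neq0\},\qquad \ell(c):=\ell(E(c)).$$
\end{notation}

Thus $\|u\|_G$ is the infimum of the costs of $G$-plans for $u$. If $d$ is the path metric of a graph, then every $G$-plan can be rerouted along that graph without increasing its cost. We use two more standard facts.

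\begin{enumerate}
\item (Duality) The unit ball of $L^0_V(X)$ is the convex hull of the vectors $v(x-y)/d(x,y)$ with $|v|=1$. Hence the dual space consists of the maps $f:X\to V^*$ modulo constants, with the Lipschitz constant as the norm and with the pairing $\langle f,u\rangle=\sum_x\langle f(x),u(x)\rangle$.
\item (Integrality of flows, \cite[Chapter 11]{Sch}) If $t$ is a real plan with integer boundary, then there is a $\Z$-plan $z$ with $\partial z=\partial t$ and $\lfloor t_e\rfloor\leq z_e\leq\lceil t_e\rceil$ for all $e$.
\end{enumerate}

\subsection{Reduction to lattices}
Let $V$ be Euclidean. The closure of $G$ has the form $\overline G=U\oplus\Lambda$, where $U$ is a linear subspace and $\Lambda$ is a discrete subgroup of $U^\perp$. We denote the rank of $\Lambda$ by $\rho(G)$.

\begin{lemma}\label{l:reduce}
$\kappa(\Lambda)\leq\kappa(G)\leq1+\kappa(\Lambda)$. If $\rho(G)=0$ then $\kappa(G)=1$.
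\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $U^\perp$, and let $u\in L^0_G(X)$. A $\overline G$-plan for $u$ can be approximated by a $G$-plan. The error in the boundary is a small element of $L^0_G(X)$, and we can send it to one point at a small cost. Therefore
$$\|u\|_G=\|u\|_{\overline G}\leq\|u-Pu\|_U+\|Pu\|_\Lambda\leq\|u\|+\kappa(\Lambda)\|u\|.$$
The second summand is absent if $\Lambda=0$.

Conversely, approximate $u\in L^0_\Lambda(X)$ by $u'\in L^0_G(X)$. Since $\Lambda$ is discrete, $Pu'=u$ when $u'$ is close to $u$. Then $\|u\|_\Lambda\leq\|u'\|_G\leq\kappa(G)\|u'\|$, and we let $u'\to u$.
\end{proof}

Orthogonal projections do not increase costs. So, when we compute $\kappa(\Lambda)$, we may assume that $\Lambda$ spans $V$.

\section{Lower bounds}\label{s:lower}

\subsection{An explicit example}
We use multibranching diamond graphs. For their scalar Kantorovich norms, and for Haar-type systems of flows on them, see \cite{DKO}. In the example a real plan can carry all $n$ coordinates together, while a lattice plan must carry them almost separately.

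\begin{thm}\label{t:diamond}
Let $1\leq p\leq\infty$, let $q\geq2$ be an integer and let $G=q^{-1}\Z\times q^{-2}\Z\times\dots\times q^{-n}\Z\subseteq\ell_p^n$. Then
$$\kappa(G)\geq\frac{n^{1-1/p}}{1+2n/q}.$$
\end{thm}
\begin{proof}
Let $D_0$ be an edge of length $1$. To obtain $D_j$, replace each edge of $D_{j-1}$ by $q$ parallel paths, each consisting of two edges of length $2^{-j}$. The set $A_j$ of new vertices has $(2q)^j/2$ elements, and each edge of $D_j$ has exactly one end in $A_j$. Let $X$ be the vertex set of $D_n$ with the path metric.

Send the amount $q^{-j}$ along every edge of $D_j$, away from its end in $A_j$, and let $u_j$ be the boundary of this plan. Then $u:=(u_1,\dots,u_n)\in L^0_G(X)$. Whenever an edge is replaced, divide its load equally among the $q$ new paths. We obtain a plan for $u_j$ with values $\pm q^{-n}$ on all edges of $D_n$. Since $\ell(D_n)=q^n$, it follows that $\|u\|\leq n^{1/p}$.

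Now let $g$ be a $G$-plan for $u$ on the edges of $D_n$, and put $M:=M(g)$. Let $E_j$ be the set of edges $e$ for which the first non-zero coordinate of $g_e$ is the $j$-th. On $E_{<j}:=E_1\cup\dots\cup E_{j-1}$ we have $|g_e|\geq q^{1-j}$. Hence $\ell(E_{<j})\leq q^{j-1}M$.

For $a\in A_j$ and $0<t<2^{-j}$ let $S_{a,t}$ be the closed ball of radius $t$ about $a$. It contains no vertex of $D_j$ except $a$, so $u_j(S_{a,t})=2q^{-j}$. Each edge $e$ of $D_n$ lies in $\delta S_{a,t}$ for just one $a$, and for $t$ in an interval of length $d(e)$. The set of all pairs $(a,t)$ has measure $|A_j|2^{-j}=q^j/2$. Outside a set of measure at most $q^{j-1}M$ the cut $\delta S_{a,t}$ avoids $E_{<j}$, and then the edges of $E_j$ in this cut carry at least $2q^{-j}$. Integrating, we get
$$\sum_{e\in E_j}|g_e|\,d(e)\geq2q^{-j}\Big(\frac{q^j}2-q^{j-1}M\Big)=1-\frac{2M}q.$$
Summation over $j$ gives $M\geq n-2nM/q$. Thus $\|u\|_G\geq n/(1+2n/q)$.
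\end{proof}

\begin{example}\label{e:complex}
The subgroup $\Z+i\Q$ of $\mathbb C$ has loss $\sqrt2$. Indeed, the proof above does not use discreteness of the last coordinate. So it applies, with $n=p=2$, to the group $q^{-1}(\Z+i\Q)$. Dilations preserve the loss, and letting $q\to\infty$ we get $\kappa(\Z+i\Q)\geq\sqrt2$. For the reverse inequality treat the real and imaginary parts separately, using $\kappa(\Z)=\kappa(\Q)=1$.
\end{example}

\subsection{An arbitrary Euclidean lattice}
We need two known results on Lipschitz extension.

\begin{enumerate}
\item[(R)] Let $V$ be a finite-dimensional normed space. Consider the constants $K$ such that every $1$-Lipschitz map from a subset of a metric space to $V$ has a $K$-Lipschitz extension. Their infimum is the projection constant of $V$ (Rieffel \cite{Rie}). For $\ell_2^n$ this constant is greater than $\sqrt n/2$ \cite{Gru,Rut}.
\item[(M)] There is an absolute constant $C_0$ such that every $1$-Lipschitz map from a subset of a metric tree to a Banach space has a $C_0$-Lipschitz extension to the tree (Matou\v sek \cite{Mat}).
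\end{enumerate}

\begin{thm}\label{t:every}
Every lattice $\Lambda$ of rank $n$ in $V=\ell_2^n$ satisfies $\kappa(\Lambda)\geq\sqrt n/(2C_0)$.
\end{thm}
\begin{proof}
Put $K:=\sqrt n/2$. By (R) there are metric spaces $Y\subseteq X$ and a $1$-Lipschitz map $f:Y\to V$ with no $K$-Lipschitz extension to $X$. By Tychonoff's theorem we may take $X$ finite. By duality and the Hahn--Banach theorem, some $u\in L^0_V(Y)$ satisfies
\begin{equation}\label{e:gap}
\langle f,u\rangle>K\|u\|,
\end{equation}
where the norm is computed in $X$. This condition is open and homogeneous, so we may assume that $u\in L^0_\Lambda(Y)$. Let $M_0$ be the cost of some $\Lambda$-plan for $u$ inside $Y$. Let $\lambda$ be the least norm of a non-zero vector of $\Lambda$, and $\varepsilon$ the least non-zero distance in $X$.

The complete graph on $X\setminus Y$ has a finite cover $\Gamma$, say with $q$ sheets, in which every cycle has more than $M_0/(\lambda\varepsilon)$ edges. This follows from the residual finiteness of free groups. Add to $\Gamma$ the vertices of $Y$ and all edges with at least one end in $Y$. Give each edge the length of its projection to $X$, and let $\widetilde X$ be the vertex set with the path metric. A plan for $u$ in $X$ lifts to a plan for $u$ in $\widetilde X$ of the same cost: divide the load of each edge not contained in $Y$ equally among its $q$ lifts. So (\ref{e:gap}) also holds in $\widetilde X$.

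Let $g$ be a $\Lambda$-plan for $u$ on the edges of the new graph, with $M(g)\leq M_0$. It uses at most $M_0/(\lambda\varepsilon)$ edges. Hence its edges inside $\Gamma$ form a forest on the vertices of $\Gamma$. To each component of this forest attach a separate leaf for every edge of $g$ which joins it to $Y$. Regarded as a map on these leaves, $f$ is $1$-Lipschitz in the tree metric. Apply (M) to each tree. We obtain an extension $F:\widetilde X\to V$ of $f$ with $|F(x)-F(y)|\leq C_0d(x,y)$ for all $xy\in E(g)$. Therefore
$$K\|u\|<\langle f,u\rangle=\sum_{xy\in E(g)}\langle F(x)-F(y),g(x,y)\rangle\leq C_0M(g).$$
It follows that $\|u\|_\Lambda\geq(K/C_0)\|u\|$ in $\widetilde X$.
\end{proof}

\section{Short transportation plans}\label{s:short}

The aim of this section is the following theorem. Note that the bound on the length does not depend on $n$, and that $\|u\|$ is computed in the whole space $X$.

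\begin{thm}[Short plan theorem]\label{t:short}
Let $V=\ell_2^n$, and let $u\in L^0_V(X)$ be supported on a set $Y\subseteq X$ which has a spanning tree of length $L$. Then there is a plan $c$ for $u$ with
$$M(c)\leq C\sqrt n\,\|u\|\qquad\text{and}\qquad\ell(c)\leq CL.$$
\end{thm}

We may assume that $|Y|\geq2$. Fix $s_0>0$ smaller than all non-zero distances in $Y$, and put $s_i:=5^is_0$.

\subsection{Auxiliary graphs}
The first lemma reduces the work at all scales to a family of sets of small total size. Its proof is a variant of the potential arguments used for light spanners \cite{CW,LS}.

\begin{lemma}\label{l:nets}
There are a connected graph $H$ on $Y$ and sets $N_i\subseteq Y$, $i\geq0$, such that:
\begin{enumerate}
\item $\ell(H)\leq2L$ and $\sum_is_i|N_i|\leq4L$;
\item if $d(x,y)\leq s_i$ and $d_H(x,y)>20s_i$, then $d_H(x,N_i)\leq20s_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
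We construct graphs $H_0\subseteq H_1\subseteq\dots$ on $Y$. In this proof their edges are regarded as real segments, and $d_i$ denotes the path metric of $H_i$. We also construct compact trees $T_i\subseteq H_i$, which may end inside edges, such that
$$d_i(x,T_i)\leq s_i\quad\forall x\in Y.$$
Let $H_0=T_0$ be the given spanning tree. Suppose that $H_i$ and $T_i$ are defined, and write $s:=s_i$.

Call $x\in Y$ \emph{bad} if there is a point $y_x\in Y$ with $d(x,y_x)\leq s$ and $d_i(x,y_x)>20s$. Let $N_i$ be a maximal set of bad points with mutual $d_i$-distances greater than $20s$. Then (2) will hold for $H:=\bigcup_iH_i$.

First we prune $T_i$. Choose a root, and let $T'$ consist of the root and of all points which have a descendant at distance $s$ along $T_i$. Let $q$ be the number of leaves of $T'$ other than the root. Below these leaves we have removed disjoint paths of length $s$, so
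$$\ell(T')\leq\ell(T_i)-qs.$$
The root, the leaves and the branch points of $T'$ are at most $2q+1$ in number. For each $x\in Y$ choose $x'\in T'$ with $d_i(x,x')\leq2s$.

For $x\in N_i$ let $I_x$ be the closed ball of radius $6s$ about $x'$ in the path metric of $T'$. These balls are pairwise disjoint, and $y_x'\notin I_x$. All but at most $2q+1$ of them avoid the root, the leaves and the branch points, and each such ball is a segment of length $12s$ with midpoint $x'$. Among the corresponding points of $N_i$ draw an arrow from $x$ to $z$ if $y_x'\in I_z$. There are no loops and at most one arrow leaves each point, so this graph is $3$-colorable. Choose an independent set $J$ with
$$|N_i|\leq3|J|+2q+1,$$
and put $H_{i+1}:=H_i\cup\{xy_x:x\in J\}$.

For each $x\in J$ remove from $T'$ the two open halves of $I_x$. There remain the $|J|$ midpoints and $|J|+1$ further components. Restoring a suitable set of $|J|$ halves will reconnect everything, once each midpoint $x'$ has been joined to $y'_x$ by a path in $H_{i+1}$ of length at most $5s$. Indeed, $y'_x$ lies in one of the further components, so after adding these paths we have $|J|+1$ connected sets, and all the halves together connect them. The resulting connected set has length at most
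$$\ell(T')-12s|J|+5s|J|+6s|J|=\ell(T')-s|J|.$$
Every point of $Y$ is within $2s+3s=s_{i+1}$ of this set. Let $T_{i+1}$ be a subtree of it which contains a nearest point to each point of $Y$. Then
$$s_i(q+|J|)\leq\Delta_i:=\ell(T_i)-\ell(T_{i+1}).$$

Hence $\ell(H_{i+1})\leq\ell(H_i)+\Delta_i$ and $s_i|N_i|\leq3\Delta_i+s_i$. Clearly $\sum_i\Delta_i\leq L$. Finally, $N_i$ is empty unless $20s_i<L$, and the sum of these $s_i$ is less than $L$. This proves (1).
\end{proof}

A plan in dimension $n$ never needs more than $n$ edges per vertex. For this reason we measure graphs as follows.

\begin{defi}
A graph is \emph{$n$-sparse} if every set $S$ of vertices spans at most $n|S|$ of its edges. Let $\ell_{(n)}(E)$ be the largest length of an $n$-sparse subgraph of $E$.
\end{defi}

Clearly $\ell_{(n)}(E)\leq\ell(E)$ and $\ell_{(n)}(E\cup E')\leq\ell_{(n)}(E)+\ell_{(n)}(E')$. The next lemma uses ball growing, as in Awerbuch \cite{Awe}, but stops the growth after $k$ steps.

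\begin{lemma}\label{l:scale}
Let $N\subseteq Y$, $t>0$, $a\geq2$, and let $k\geq1$ be an integer. There is a graph $E$ on $N$ such that
$$\ell_{(n)}(E)\leq(a+5kna^{-k})\,t|N|$$
and $d_E(x,y)\leq9kt$ for all $x,y\in N$ with $d(x,y)\leq t$.
\end{lemma}
\begin{proof}
Start with the graph $\Gamma$ of all edges of length at most $t$ in $N$. Let $B(v,j)$ be the set of vertices at most $j$ steps from $v$ in the current graph $\Gamma$. Suppose that $|B(v,j+1)|\leq a|B(v,j)|$ for some $v$ and some $0\leq j<k$. Then add to $E$ a breadth-first tree of $B(v,j+1)$ rooted at $v$, and delete the vertices of $B(v,j)$ from $\Gamma$. The ends of each deleted edge are now at $d_E$-distance at most $2kt$. Repeat this as long as possible.

In the remaining graph $|B(v,k)|\geq a^k$ for all $v$. Let $Z$ be a maximal set of its vertices which are pairwise more than $2k$ steps apart. Then $|Z|\leq a^{-k}|N|$. Add to $E$ a breadth-first forest which joins each remaining vertex to $Z$ in at most $2k$ steps. So far $E$ has at most $a|N|$ edges, each of length at most $t$.

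Finally, add all edges of length at most $5kt$ between points of $Z$. An $n$-sparse graph contains at most $n|Z|$ of them, which gives the bound on $\ell_{(n)}(E)$. If $xy$ is a remaining edge of $\Gamma$, then the roots of $x$ and $y$ are at distance at most $(4k+1)t\leq5kt$. So $d_E(x,y)\leq9kt$.
\end{proof}

For $f=(f_1,\dots,f_n):Y\to\ell_2^n$ and a nonempty set $B\subseteq Y$ put
$$\osc_Bf_j:=\max_Bf_j-\min_Bf_j,\qquad\omega_f(B):=\Big(\sum_{j=1}^n(\osc_Bf_j)^2\Big)^{1/2}.$$
Thus $\omega_f(B)$ is the diagonal of the smallest coordinate box containing $f(B)$. The symbol $\diam$ always refers to $d$.

\begin{prop}\label{p:graph}
There is a connected graph $E$ on $Y$ with $\ell_{(n)}(E)\leq CL$ such that every $1$-Lipschitz map $f:(Y,d_E)\to\ell_2^n$ satisfies
$$\omega_f(B)\leq C\sqrt n\,\diam B\quad\text{for all nonempty }B\subseteq Y.$$
\end{prop}
\begin{proof}
Take $H$ and $N_i$ from Lemma \ref{l:nets}. Put $t_i:=41s_i$, $A:=2\sqrt n$ and $k_0:=\lceil2\log_2n\rceil+4$, so that $2^{k_0}\geq k_0n$. Call $v\in N_i$ \emph{crowded} if at least $A$ points of $N_i$ lie within distance $t_i$ of $v$. Let $N_i'$ be a maximal set of crowded points with mutual distances greater than $2t_i$. Then $|N'_i|\leq|N_i|/A$.

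Let $E$ be the union of $H$ and of the following graphs, for all $i$:
\begin{enumerate}
\item[(a)] the graph of Lemma \ref{l:scale} on $N_i$, with $t=t_i$, $a=2$, $k=k_0$;
\item[(b)] one edge of length at most $2t_i$ from each crowded point of $N_i\setminus N'_i$ to $N'_i$;
\item[(c)] the graph of Lemma \ref{l:scale} on $N'_i$, with $t=5t_i$, $a=A$, $k=1$.
\end{enumerate}
Their values of $\ell_{(n)}$ are at most $7t_i|N_i|$, $2t_i|N_i|$ and $12t_i|N_i|$, respectively. Hence $\ell_{(n)}(E)\leq CL$.

Let $|B|\geq2$ and choose the least $i$ with $\diam B\leq s_i$. Then $s_i<5\diam B$, so it suffices to prove that $\omega_f(B)\leq C\sqrt n\,s_i$. This is clear whenever the $d_E$-diameter of $B$ is at most $Cs_i$.

If some $x\in B$ is not within $d_H$-distance $20s_i$ of $N_i$, then all points of $B$ are within $d_H$-distance $20s_i$ of $x$, and we are done. Otherwise, choose for each point of $B$ a point of $N_i$ within $d_H$-distance $20s_i$. The chosen points form a set $B'$ with $\diam B'\leq t_i$.

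$\blacktriangleright$ Suppose that $|B'|\geq A$. Then all points of $B'$ are crowded. By (b) and (c), the $d_E$-diameter of $B'$ is at most $2t_i+45t_i+2t_i$, and again we are done.

$\blacktriangleright$ Suppose that $|B'|<A$, and fix $v_0\in B'$. For every $j$ we have
$$\osc_Bf_j\leq40s_i+2\max_{v\in B'}|f_j(v)-f_j(v_0)|.$$
By (a), $|f(v)-f(v_0)|\leq9k_0t_i$ on $B'$. Therefore
$$\omega_f(B)\leq40\sqrt n\,s_i+2\Big(\sum_{v\in B'}|f(v)-f(v_0)|^2\Big)^{1/2}\leq40\sqrt n\,s_i+18\sqrt A\,k_0t_i.$$
It remains to note that $\sqrt A\,k_0\leq Cn^{1/4}\log(2n)\leq C\sqrt n$.
\end{proof}

\subsection{Extension and duality}
By (R), extending a general Lipschitz map from $Y$ to $X$ may cost a factor of order $\sqrt n$. Control of $\omega_f$ allows us to avoid paying this factor a second time. As in Whitney-type constructions (compare \cite{JLS}), we average at a scale comparable to the distance from $Y$.

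\begin{lemma}\label{l:extend}
Let $f:Y\to\ell_2^n$ satisfy $\omega_f(B)\leq K\diam B$ for all nonempty $B\subseteq Y$. Then $f$ has an $18K$-Lipschitz extension to $X$.
\end{lemma}
\begin{proof}
For $x\in X$ and $1\leq\tau\leq2$ define
$$m_j(x,\tau):=\max\{f_j(y):\ y\in Y,\ d(x,y)\leq\tau d(x,Y)\},\qquad F_j(x):=\int_1^2m_j(x,\tau)\,d\tau.$$
Then $F=f$ on $Y$. Let $x\neq x'$, $\varepsilon:=d(x,x')$ and $h:=d(x,Y)$. We may assume that $h\leq d(x',Y)\leq h+\varepsilon$. Put $B:=\{y\in Y:d(x,y)\leq2h+3\varepsilon\}$. All the values $m_j(x,\tau)$ and $m_j(x',\tau)$ lie between $\min_Bf_j$ and $\max_Bf_j$.

If $h\leq3\varepsilon$, then $|F(x)-F(x')|\leq\omega_f(B)\leq18K\varepsilon$.

Otherwise put $\eta:=3\varepsilon/h<1$. For $1\leq\tau\leq2-\eta$ the triangle inequality gives
$$m_j(x',\tau)\leq m_j(x,\tau+\eta),\qquad m_j(x,\tau)\leq m_j(x',\tau+\eta).$$
Integrating, we obtain $|F_j(x)-F_j(x')|\leq\eta\osc_Bf_j$. Since $\diam B\leq6h$, it follows that $|F(x)-F(x')|\leq\eta\,\omega_f(B)\leq18K\varepsilon$.
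\end{proof}

\begin{proof}[Proof of Theorem \ref{t:short}]
Take $E$ from Proposition \ref{p:graph}. By Lemma \ref{l:extend}, every $1$-Lipschitz map $(Y,d_E)\to V$ has a $C\sqrt n$-Lipschitz extension to $(X,d)$. By duality, the Kantorovich norm of $u$ in $(Y,d_E)$ is at most $C\sqrt n\,\|u\|$. So some plan for $u$ on the edges of $E$ has at most this cost.

Among the cheapest plans for $u$ on $E$ choose one, $c$, with the fewest edges. We claim that $E(c)$ is $n$-sparse. Suppose that a set $S$ spans more than $n|S|$ edges $e=xy$ of $c$. The corresponding vectors $c_e(x-y)\in V^S$ satisfy a non-trivial linear relation, with coefficients $\alpha_e$. Multiplying these $c_e$ by $1+\tau\alpha_e$ preserves the boundary. While all factors are non-negative the cost is affine in $\tau$, and hence constant by minimality. We can change $\tau$ until one factor vanishes, which contradicts the choice of $c$. Thus $\ell(c)\leq\ell_{(n)}(E)\leq CL$.
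\end{proof}

\section{Splitting a transportation problem}\label{s:split}

A spanning tree of the support of $u$ may be far too long for our purposes. We now split $u$ into parts with short spanning trees, while keeping the sum of their norms under control. We use the moat-growing process of Agrawal, Klein and Ravi \cite{AKR} and of Goemans and Williamson \cite{GW}; compare also the clustering in \cite{BHM}. We modify its pruning step so that the trees also pay for the diameters of the clusters.

\begin{prop}\label{p:split}
Let $c$ be a plan for $u\in L^0_V(X)$, let $w_e\geq|c_e|$ be weights on the edges, and let $r>0$. Put $W:=\sum_ew_ed(e)$ and $w(\delta S):=\sum_{e\in\delta S}w_e$. Assume that
\begin{equation}\label{e:cut}
u(S)=0\quad\text{whenever}\quad w(\delta S)<r.
\end{equation}
Then $X$ can be partitioned into sets $X_j$ with spanning trees $T_j$ so that $u(X_j)=0$ for all $j$ and
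$$\sum_j\ell(T_j)\leq2W/r,\qquad\sum_j\big\|u|_{X_j}\big\|\leq5W.$$
The norms are computed in $X$.
\end{prop}
\begin{proof}
Call $S\subseteq X$ \emph{active} if $w(\delta S)\geq r$, and \emph{inactive} otherwise. Start with the partition of $X$ into singletons, an empty forest $F$, and $y_S=0$ for all $S$. Increase $y_S$ at unit speed for all active parts $S$ of the current partition. When an edge $e$ between two parts satisfies $\sum_{S:\,e\in\delta S}y_S=d(e)$, add it to $F$ and merge these parts. Ties are treated one at a time. Since $X$ is inactive, we eventually reach a partition with no active parts, and then we stop.

The sets which occur as parts are called \emph{clusters}. Any two clusters are nested or disjoint, and each cluster $S$ spans a subtree $F[S]$ of $F$. We have $\sum_{S:\,e\in\delta S}y_S\leq d(e)$ for all $e$, with equality on $F$. Hence
\begin{equation}\label{e:moats}
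r\sum_Sy_S\leq\sum_Sy_S\,w(\delta S)\leq W.
\end{equation}

We now \emph{select} some inactive clusters, beginning with the final parts. Let $S$ be selected, and let $\gamma_S$ be a path of greatest length in $F[S]$. Consider the subtrees of $F[S]$ which contain $\gamma_S$ and whose complement in $S$ is a union of inactive clusters. The tree $F[S]$ is one of them. Let $T_S$ be a minimal one, and let $X_S$ be its vertex set. Select the maximal inactive clusters contained in $S\setminus X_S$, and continue in the same way inside them. The sets $X_S$ partition $X$. By (\ref{e:cut}) we have $u(X_S)=0$, and by the choice of $\gamma_S$
\begin{equation}\label{e:diam}
\diam S\leq\ell(T_S).
\end{equation}

\vskip 0.2cm
\noindent\textbf{Claim 1:} $\sum_S\ell(T_S)\leq2W/r$, where $S$ runs over the selected clusters.

\vskip 0.1cm
Fix $S$. For a cluster $R$ let $\deg R$ be the number of edges of $T_S$ in $\delta R$. If $\deg R>0$, then $R\subseteq S$ and $R$ meets $T_S$ in a subtree. An inactive cluster $R$ of degree one must contain an end of $\gamma_S$. Otherwise it would be disjoint from $\gamma_S$, and we could remove it from $T_S$, contrary to minimality.

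At any moment of the process, contracting the current parts turns $T_S$ into a tree with at most two inactive leaves. If this tree has an edge, then the numbers $\deg R-2$ add up to $-2$ over its vertices. So their sum over its active vertices is at most zero. Integrating in time, we get
$$\ell(T_S)=\sum_Ry_R\deg R\leq2\sum_{R:\,\deg R>0}y_R.$$
If $\deg R>0$ then $R$ meets $X_S$, so $S$ is the smallest selected cluster containing $R$. Thus each $R$ is counted for at most one $S$, and Claim 1 follows from (\ref{e:moats}).

\vskip 0.2cm
\noindent\textbf{Claim 2:} $\sum_S\big\|u|_{X_S}\big\|\leq5W$.

\vskip 0.1cm
We process the selected clusters in order of increasing size, changing $c$ as we go. Two conditions are maintained. First, $c$ is a plan for the sum of $u|_{X_S}$ over the unprocessed $S$. Second, $\sum_{e\in\delta S}|c_e|<r$ for each unprocessed $S$.

When $S$ is processed, the restriction of $\partial c$ to $S$ is $u|_{X_S}$, which has sum zero. Pick $x_S\in S$. Let $c'$ be the image of $c$ under the map which collapses $X\setminus S$ to $x_S$. Let $c''$ be its image under the map which collapses $S$ to $x_S$. Then $\partial c'=u|_{X_S}$ and $\partial c''=\partial c-u|_{X_S}$. An edge outside $\delta S$ survives unchanged in one of these plans and disappears in the other. An edge $e\in\delta S$ is replaced by two edges of total length at most $d(e)+2\diam S$. Hence
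$$M(c')+M(c'')\leq M(c)+2r\diam S.$$
Replace $c$ by $c''$. Each unprocessed selected cluster contains $S$ or is disjoint from it, so the second condition is preserved as well.

Adding these inequalities and using (\ref{e:diam}) and Claim 1, we obtain
$$\sum_S\big\|u|_{X_S}\big\|\leq W+2r\sum_S\ell(T_S)\leq5W.\qedhere$$
\end{proof}

Applying Theorem \ref{t:short} to each $u|_{X_j}$ and adding the plans, we get the following.

\begin{corol}\label{c:short}
There is an absolute constant $C_1$ with the following property. If $V$ is Euclidean of dimension $n$ and the assumptions of Proposition \ref{p:split} hold, then there is a plan $a$ for $u$ with
$$M(a)\leq C_1\sqrt n\,W\qquad\text{and}\qquad\ell(a)\leq C_1W/r.$$
\end{corol}

\section{Approximate $G$-value property}\label{s:main}

\subsection{Rounding to a lattice}
Let $\Lambda$ be a lattice of rank $n$ in $V=\ell_2^n$. Choose a Korkine--Zolotarev basis $b_1,\dots,b_n$ of $\Lambda$ (see \cite[Definition 4.2]{ART}). Put $V_j:=\operatorname{span}(b_1,\dots,b_j)$ and $\beta_j:=\operatorname{dist}(b_j,V_{j-1})$. The property of this basis that we need is
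\begin{equation}\label{e:KZ}
\operatorname{dist}(v,V_{j-1})\geq\beta_j\quad\forall v\in\Lambda\setminus V_{j-1}.
\end{equation}
We write $v^{(j)}$ for the coordinates of $v$ in the associated Gram--Schmidt orthonormal basis. So $b_j^{(j)}=\beta_j$, and $b_l^{(j)}=0$ for $l<j$. The next lemma is Babai's nearest plane method \cite{Bab}, with flows in place of numbers.

\begin{lemma}\label{l:round}
Let $a$ be a plan for $u\in L^0_\Lambda(X)$. There is a $\Lambda$-plan $g$ for $u$ such that for all $e$ and $j$:
\begin{enumerate}
\item $|g_e^{(j)}-a_e^{(j)}|\leq\beta_j$;
\item if $a_e\in V_{j-1}$ then $g_e\in V_{j-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=\sum_ju_jb_j$ with $u_j\in L^0_\Z(X)$. We define $\Z$-plans $z_j$ for $u_j$, for $j=n,\dots,1$. Given $z_l$ for $l>j$, the real plan
$$t_j:=\beta_j^{-1}\Big(a-\sum_{l>j}z_lb_l\Big)^{(j)}$$
has boundary $u_j$. Let $z_j$ be obtained from $t_j$ by the integrality of flows, and put $g:=\sum_jz_jb_j$. Then $(g-a)^{(j)}=\beta_j(z_j-t_j)$, which gives (1). If $a_e\in V_{j-1}$, then by descending induction $t_l$ and $z_l$ vanish on $e$ for all $l\geq j$. This gives (2).
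\end{proof}

\begin{thm}[Approximate $G$-value property]\label{t:main}
There is an absolute constant $C$ such that every additive subgroup $G$ of a finite-dimensional Euclidean space with $\rho(G)\geq1$ satisfies
$$C^{-1}\sqrt{\rho(G)}\leq\kappa(G)\leq C\sqrt{\rho(G)}.$$
If $\rho(G)=0$ then $\kappa(G)=1$.
\end{thm}
\begin{proof}
By Lemma \ref{l:reduce} and Theorem \ref{t:every}, it remains to prove that $\kappa(\Lambda)\leq C\sqrt n$ for $\Lambda$ as above. Let $c$ be a plan for $u\in L^0_\Lambda(X)$, and put $Q:=2(C_1+1)$.

We group the coordinates by scale, as in \cite[Lemma 4.3]{ART}. Put $j_1:=1$. Let $j_{k+1}$ be the least $j>j_k$ with $\beta_j\geq Q\beta_{j_k}$, as long as there is one. If $j_m$ is the last index obtained, put $j_{m+1}:=n+1$. The $k$-th block consists of the indices $j_k\leq j<j_{k+1}$. Let $n_k$ be its size, $P_k$ the orthogonal projection onto its coordinates, and $r_k:=\beta_{j_k}$. Then $r_{k+1}\geq Qr_k$ for $k<m$, and $\beta_j<Qr_k$ in the $k$-th block. By (\ref{e:KZ}), for $v\in\Lambda$ we have
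\begin{equation}\label{e:block}
P_lv=0\ \ \forall l>k\quad\text{and}\quad|P_kv|<r_k\qquad\Longrightarrow\qquad P_kv=0.
\end{equation}

For $k=m,\dots,1$ we construct a plan $a_k$ for $P_ku$ with values in $P_kV$. Write $E_k:=\bigcup_{l\geq k}E(a_l)$, so that $E_{m+1}=\emptyset$. Given $a_l$ for $l>k$, define
$$w_e:=|P_kc_e|+r_k\mathbf 1_{E_{k+1}}(e),\qquad W_k:=\sum_ew_ed(e)=M(P_kc)+r_k\ell(E_{k+1}).$$
Suppose that $w(\delta S)<r_k$. Then no edge of $E_{k+1}$ leaves $S$, so $P_lu(S)=0$ for all $l>k$. Also $|P_ku(S)|<r_k$. By (\ref{e:block}), $P_ku(S)=0$. Thus Corollary \ref{c:short} applies to $P_kc$ with $r=r_k$. It yields a plan $a_k$ with
\begin{equation}\label{e:ak}
M(a_k)\leq C_1\sqrt{n_k}\,W_k,\qquad r_k\ell(E_k)\leq(C_1+1)W_k=\tfrac12QW_k.
\end{equation}

\vskip 0.2cm
\noindent\textbf{Claim:} $\sum_k\sqrt{n_k}\,W_k\leq2\sqrt n\,M(c)$.

\vskip 0.1cm
For $k<m$ we have $r_k\ell(E_{k+1})\leq r_{k+1}\ell(E_{k+1})/Q\leq W_{k+1}/2$. Hence $W_k\leq\sum_{t\geq0}2^{-t}M(P_{k+t}c)$, where $P_l:=0$ for $l>m$. For each $t$ and each edge $e$, the Cauchy--Schwarz inequality gives $\sum_k\sqrt{n_k}\,|P_{k+t}c_e|\leq\sqrt n\,|c_e|$. Multiply by $2^{-t}d(e)$ and sum over $e$ and $t$. This proves the Claim.

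\vskip 0.2cm
Now apply Lemma \ref{l:round} to the plan $a:=\sum_ka_k$ for $u$, and let $g$ be the resulting $\Lambda$-plan. If $e\notin E_k$ then $a_e$ and $g_e$ lie in $V_{j_k-1}$, so $P_k(g_e-a_e)=0$. If $e\in E_k$ then $|P_k(g_e-a_e)|\leq Q\sqrt{n_k}\,r_k$. By (\ref{e:ak}) and the Claim,
$$M(g)\leq\sum_k\Big(M(a_k)+Q\sqrt{n_k}\,r_k\ell(E_k)\Big)\leq(2C_1+Q^2)\sqrt n\,M(c).\qedhere$$
\end{proof}

\subsection{Consequences}

\begin{corol}\label{c:norms}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item for $2\leq p\leq\infty$, the supremum of $\kappa(G)$ over all additive subgroups of $\ell_p^n$ lies between $n^{1-1/p}$ and $Cn^{1-1/p}$;
\item the supremum of $\kappa(G)$ over all additive subgroups of all $n$-dimensional real normed spaces lies between $n$ and $Cn$.
\end{enumerate}
\end{corol}
\begin{proof}
For the lower bounds let $q\to\infty$ in Theorem \ref{t:diamond}. If $|v|'\leq|v|\leq D|v|'$ for all $v$ and some Euclidean norm $|\cdot|'$, then $\kappa(G)\leq CD\sqrt n$ by Theorem \ref{t:main}. In (1) we can take $D=n^{1/2-1/p}$. In (2) we can take $D=\sqrt n$, by John's ellipsoid theorem.
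\end{proof}

\begin{example}
Let $G$ be the ring of integers of a number field of degree $n$. For each non-archimedean valuation of the field, the max-cost problem on an ultra-metric space has the exact $G$-value property \cite{MS}. The archimedean valuations, taken together, embed $G$ as a Euclidean lattice of rank $n$. By Theorem \ref{t:main}, the loss of this lattice is of order $\sqrt n$, whatever the discriminant of the field.
\end{example}

\begin{remark}\label{r:basis}
Let $b_1,\dots,b_n$ be any basis of a Euclidean lattice $\Lambda$, with dual basis $b_1^*,\dots,b_n^*$. Treating each coordinate separately gives
$$\kappa(\Lambda)\leq\max_{|v|=1}\sum_j|b_j|\,|\langle b_j^*,v\rangle|=\max_\pm\Big|\sum_j\pm|b_j|\,b_j^*\Big|.$$
Averaging over the signs shows that the right side is at least $(\sum_j|b_j|^2|b_j^*|^2)^{1/2}$. By the Conway--Thompson theorem \cite[p.~46]{MH}, there are self-dual lattices whose non-zero vectors all have norm at least $\sqrt n/C$. For them this estimate is at least $n^{3/2}/C^2$ in every basis, whereas the true loss is of order $\sqrt n$.
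\end{remark}

\section{Some further directions and problems}

\begin{enumerate}
\item We have not determined the best constants. Is $\kappa(G)\leq\sqrt n$ for every subgroup of $\ell_2^n$? By Theorem \ref{t:diamond} no smaller bound is possible. In particular, is Example \ref{e:complex} extremal in $\mathbb C$?
\item What is the exact loss of the Gaussian integers $\Z[i]$?
\item Find the order of the largest loss of a subgroup of $\ell_p^n$ for $1\leq p<2$.
\end{enumerate}

\end{document}
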